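# Memoryless Interactive Fusion with Multiple Sensors: A Counterexample and the Second-Order Limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how much memoryless interaction can improve the Kullback–Leibler (KL) distance at a fusion center with $K$ conditionally i.i.d. peripheral sensors. The log-likelihood ratio of a sensor is assumed to have a bounded density and a finite sixth moment. Akofor and Chen stated that such interaction gives no gain over one-way fusion. We show that two rounds of one-bit messages give a strict gain for every $K\ge2$ if the support of the log-likelihood ratio is an interval. We then find the limit of all such schemes. With $q$-ary broadcasts, $r$-ary sensor outputs and any number of rounds, the least loss relative to centralized detection is
$$(1+o(1))\sqrt{V_r\,K\log^{(q-1)}K}\qquad(K\to\infty;\ q,r\ge 2\text{ fixed}).$$
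Here $\log^{(j)}$ is the $j$-fold logarithm, and $V_r$ is the least mean-square error of an $r$-level quantizer of the log-likelihood ratio. Under an exponential moment condition, $(\frac14+o(1))\log_rK$ rounds are necessary and sufficient to attain this loss up to a constant factor.

**Index Terms.** Distributed detection, interactive fusion, feedback, Kullback–Leibler distance, second-order asymptotics.

## I. Introduction

In a fusion network, peripheral sensors send short summaries of their observations to a fusion center (FC), which chooses between two hypotheses. If the FC can reply, the exchange may run for several rounds. Akofor and Chen [1] call the exchange *memoryless interactive fusion* (MIF) when each message depends only on the sender's observation and on the input it has just received. They measure large sample performance by the KL distance of the data held by the FC at the last step. By the Chernoff–Stein lemma, this is the type II error exponent under sample-by-sample processing.

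It is shown in [1] that MIF does not increase this distance when there is one peripheral sensor, or when there is one round. Section V-B of the arXiv version extends the conclusion to several sensors and several rounds together. This paper studies that case, and finds that the conclusion does not carry over.

The closest earlier work is that of Shalaby and Papamarcou [2]. They let an auxiliary center collect binary data from the sensors and broadcast one bit before the sensors report. They showed that this improves the Neyman–Pearson exponent as the number of sensors tends to infinity, and derived the exponent. This is essentially two-round MIF, so the possibility of a gain in large networks is their discovery.

Other results concern nodes with memory. Tay [3] showed that feedback does not improve the exponents of two-message architectures if the FC remembers all messages. Repeated exchanges reach centralized performance in the parley scheme [4] and in quantized consensus [5], but there the nodes keep information between rounds. When each sensor speaks once, sequential interaction changes the sample complexity by at most a constant factor [6]. We know of no earlier determination of the limit of MIF over many rounds.

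We ask three questions.

1. Does memoryless interaction help in a network of any size $K\ge2$?
2. How close can it come to centralized detection?
3. How many rounds does this take?

We assume identically distributed sensors whose log-likelihood ratio has a bounded density and six moments. Theorem III.1 answers the first question affirmatively for one-bit messages when that ratio is supported on an interval. This covers the Gaussian example of [1].

Our main result, Theorem IV.1, answers the second question with the exact constant. Any fixed number of rounds loses a KL distance proportional to $K$. With unlimited rounds, the loss is of order $\sqrt{K\log K}$ for a binary broadcast and $\sqrt{K\log\log K}$ for a ternary one. Each further broadcast symbol adds one logarithm, while the sensor alphabet affects only the constant. Theorem V.1 answers the third question under an exponential moment condition.

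Section II sets up the model. Sections III, IV and V treat the three questions in turn, and Section VI concludes. Two technical proofs are deferred to the appendices.

**Notation:** *Logarithms are natural unless a base is shown. $P_i$ and $E_i$ denote probability and expectation under $H_i$, and $E_i[z;A]=E_i[zI_A]$. We write $\mathcal K[z]=D(p_0(z)\|p_1(z))$ and $z^\pm=\max(\pm z,0)$. The standard normal distribution function is $\Phi$. Positive constants $c,C$ may change from line to line. They may depend on $p_0,p_1,q,r$ and other fixed parameters, but never on $K$, the number of rounds or the scheme.*

## II. The Underlying Decision Theory

The FC observes $x$, with $\mathcal K[x]<\infty$, and sensor $k$ observes $y_k$. The observations are independent under each hypothesis. Under $H_i$, every $y_k$ has density $p_i$. The two laws are mutually absolutely continuous, and we put
$$\ell(y)=\log\frac{p_0(y)}{p_1(y)},\qquad D=E_0\ell .$$
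The following assumption is in force throughout.

**Assumption A.** Under $H_0$, the variable $\ell$ has a bounded density and $E_0\ell^6<\infty$.

Fix $q,r\ge2$. In round $j=1,\dots,m$, the FC broadcasts $u_j$ and the sensors return $\vec v_j=(v_{j1},\dots,v_{jK})$, where
$$u_j=\gamma_j(x,\vec v_{j-1})\in\{0,\dots,q-1\},\qquad v_{jk}=\delta_{jk}(y_k,u_j)\in\{0,\dots,r-1\},$$
and $\vec v_0$ is empty. The objective is $\mathcal K[x,\vec v_m]$. For $q=r=2$, this is the multi-sensor MIF process of [1] with $N=2m+1$ steps. Since the KL distance is convex, randomization does not help.

Let $G_m$ be the supremum of $\mathcal K[\vec v_m]$ over schemes that ignore $x$. Fixing $x$ turns any scheme into such a scheme. By the chain rule, the optimal objective is therefore $\mathcal K[x]+G_m$, and we drop $x$ from now on.

Early rounds may be left idle, so $G_m$ is nondecreasing. Call its limit $G_\infty$. The *loss* relative to centralized detection is
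$$\Delta_m=KD-G_m,\qquad 1\le m\le\infty .$$

For an integer $s\ge2$, define
$$d_s=\sup_w\mathcal K[w(y)],\qquad V_s=\inf_fE_0\big(\ell(y)-f(y)\big)^2,$$
where $w$ and $f$ take at most $s$ values. One-way fusion achieves $Kd_r$, and $G_1=Kd_r$. The statement of [1] in question is that $G_m=Kd_2$ for all $m$ and $K$ when $q=r=2$.

We begin with the standard variational formula for the KL distance.

**Proposition II.1.** *For a finite-valued statistic $v$ and any real function $g$,*
$$\mathcal K[v]\ge E_0g(v)-E_1e^{g(v)}+1. \tag{1}$$
*Equality holds when $g$ is the log-likelihood ratio of $v$.*

*Proof:* Sum the inequality $ag-be^g\le a\log(a/b)-a$ over $v$, with $a=p_0(v)$ and $b=p_1(v)$. ∎

Put $\varphi(z)=e^{-z}-1+z\ge0$. The order $s^{-2}$ in the next lemma is familiar from fine quantization theory [7].

**Lemma II.1.** *The log-likelihood ratio $\lambda$ of any quantizer $w(y)$ satisfies $E_0\lambda^2\le E_0\ell^2+1$. There is $c>0$ such that $V_s\ge cs^{-2}$ and $D-d_s\ge cs^{-2}$ for all $s$.*

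*Proof:* Since $e^{-\lambda}=E_0[e^{-\ell}\mid w]$, Jensen's inequality gives $\lambda\le E_0[\ell\mid w]$. Also $(\lambda^-)^2\le e^{-\lambda}$ and $E_0e^{-\lambda}=1$. These facts give the first claim.

Let $\rho\ge1$ bound the density of $\ell$, and let $\epsilon=1/(4\rho s)$. If $f$ takes at most $s$ values, then $P_0(|\ell-f|\le\epsilon)\le\frac12$. Hence $V_s\ge\epsilon^2/2$.

Finally, $E_0e^{\lambda-\ell}=1$ gives $D-E_0\lambda=E_0\varphi(\ell-\lambda)$. As $\varphi(z)\ge\epsilon^2/3$ for $|z|\ge\epsilon$, this is at least $\epsilon^2/6$ for every $s$-level quantizer. ∎

## III. The Five-Step Process

**Theorem III.1.** *Let $q=r=2$, and suppose that the support of $\ell$ under $H_0$ is an interval. Then $G_2>Kd_2$ for every $K\ge2$.*

*Proof:* We first recall the form of the optimal one-way rule (compare [1, Theorem IV.1]). Consider a binary quantizer whose cells have log-likelihood ratios $\lambda_0<\lambda_1$. Define $t\in(\lambda_0,\lambda_1)$ by
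$$e^t(\lambda_1-\lambda_0)=e^{\lambda_1}-e^{\lambda_0}.$$
For $g(a)=\lambda_a$ and $v=I_A(y)$, the right side of (1) is a constant plus
$$(\lambda_1-\lambda_0)\,E_0[1-e^{t-\ell};A].$$
Up to null sets, its only maximizer is $A=\{\ell>t\}$. Thus threshold rules suffice.

The contribution of a cell $A$ to the KL distance lies between $P_0(A)-P_1(A)$ and $E_0[\ell;A]$. So the KL distance of a threshold rule is continuous in the threshold and vanishes at both ends. An optimal quantizer therefore exists. Let $\lambda_0,\lambda_1,t$ be its parameters. By the uniqueness just noted, it is $I\{\ell>t\}$. Both its cells have positive probability, so $t$ is interior to the support of $\ell$.

We have $e^{-\lambda_1}=E_0[e^{-\ell}\mid\ell>t]$, and $\ell$ has no atoms. Hence, for some $\epsilon>0$, both of the sets
$$B=\{\ell>\lambda_1+2\epsilon\},\qquad B'=\{t-\epsilon<\ell\le t\}$$
have positive probability.

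Take $K=2$. In the first round, sensor 1 sends $I_B(y_1)$, and the FC then broadcasts this bit as $u_2$. In the second round,
$$v_{21}=I\{\ell(y_1)>t\},\qquad v_{22}=I\{\ell(y_2)>t-\epsilon u_2\}.$$
Compared with optimal one-way fusion, the only change is that $B\times B'$ produces the output $(1,1)$ instead of $(1,0)$. Applying (1) with $g(a,b)=\lambda_a+\lambda_b$ gives
$$\mathcal K[\vec v_2]-2d_2\ge(\lambda_1-\lambda_0)\left[P_0(B)P_0(B')-e^{\lambda_1+t}P_1(B)P_1(B')\right].$$
Now $P_1(B)\le e^{-\lambda_1-2\epsilon}P_0(B)$ and $P_1(B')\le e^{\epsilon-t}P_0(B')$. So the bracket is at least $(1-e^{-\epsilon})P_0(B)P_0(B')>0$.

For $K>2$, each remaining sensor uses the one-way rule and adds $d_2$. ∎

**Remarks.**

1) For $K=1$, the last message is an $r$-level function of $y_1$, so $G_m=d_r$, in agreement with [1]. For $K\ge2$, the last message of one sensor can carry information about another sensor's observation.

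## IV. The Process with Unlimited Interaction

Put
$$L_0=K,\qquad L_j=\log L_{j-1},\qquad L=L_{q-1}.$$
From here on $K$ is sufficiently large. In particular, $L_0>L_1>\dots>L_{q-1}\ge1$.

**Theorem IV.1.** *Fix $q,r\ge2$ and $0<b<\sqrt{V_r}$. Under Assumption A, for all large $K$,*
$$b\sqrt{KL}-C\sqrt K\le\Delta_\infty\le\sqrt{V_rKL}+C\sqrt K. \tag{2}$$
*Consequently, as $K\to\infty$,*
$$G_\infty=KD-(1+o(1))\sqrt{V_r\,K\log^{(q-1)}K}.$$

Both halves use the Berry–Esseen theorem [8]. For independent centered summands with total variance $\sigma^2$ and total third absolute moment $\kappa$, it states that the distribution function of the standardized sum differs from $\Phi$ by at most an absolute constant times $\kappa/\sigma^3$.

### A. Achievability

The FC will hold an estimate $F$ of the total log-likelihood ratio. It will also hold a level $J$, which tells it how much to subtract from $F$ to obtain a safe value. Level $0$ means that the estimate is discarded.

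**Lemma IV.1.** *Let $F\in\mathbb R$ and $J\in\{0,\dots,q-1\}$ be functions of a finite-valued statistic $v$, and let $0<\beta\le C$. Suppose that*

*(i) $E_1[\exp(F-\beta\sqrt{KL_J});\,J\ge1]\le1$;*

*(ii) $P_0(J<j)\le CL_{j-1}^{-1/2}$ for $1\le j\le q-1$;*

*(iii) $E_0F\le CK$ and $\operatorname{Var}_0F\le CK$.*

*Then $\mathcal K[v]\ge E_0F-\beta\sqrt{KL}-C'\sqrt K$, where $C'$ depends only on $C$ and $q$.*

*Proof:* Apply (1) with $g=(F-\beta\sqrt{KL_J})I\{J\ge1\}$. By (i), $E_1e^g\le2$. By (ii) and (iii),
$$E_0[F;J=0]\le CK\,P_0(J=0)+\sqrt{CK}=O(\sqrt K).$$
For $1\le j\le q-2$, (ii) gives $\sqrt{L_j}\,P_0(J=j)\le C$. Hence $E_0[\sqrt{L_J};J\ge1]\le\sqrt L+qC$, and the claim follows. ∎

We reserve $\lceil\log_rq\rceil$ sensors whose only task is to repeat each broadcast back to the FC. This gives the FC a $q$-state register within the rules of MIF. The other $K'=K-O(1)$ sensors are called *active*.

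*Proof of the upper bound in (2):* Choose $f$ with at most $r$ values and $E_0(\ell-f)^2\le V_r+1/K$. Replace $f$ by $E_0[\ell\mid f]$, which does not increase the error. Then $E_0f=D$, and $E_0f^6\le E_0\ell^6$. Put $\beta^2=E_0(\ell-f)^2\in[V_r,V_r+1/K]$, and
$$F=\sum_{k\le K'}f(y_k),\qquad R=\sum_{k\le K'}\big(\ell(y_k)-f(y_k)\big).$$
Let $J$ be the largest $j\in\{1,\dots,q-1\}$ with $R\ge-\beta\sqrt{KL_j}$, or $0$ if there is none.

On $\{J\ge1\}$ we have $F-\beta\sqrt{KL_J}\le\sum_{k\le K'}\ell(y_k)$, which gives (i). By Berry–Esseen,
$$P_0(J<j)\le\Phi(-\sqrt{L_j})+CK^{-1/2}\le CL_{j-1}^{-1/2},$$
which is (ii). Condition (iii) is immediate. Therefore $v=(J,f(y_1),\dots,f(y_{K'}))$ satisfies
$$\mathcal K[v]\ge KD-\sqrt{V_rKL}-C\sqrt K .$$

It remains to deliver $v$ to the FC. Finite unions of boxes $B_1\times\dots\times B_{K'}$ form an algebra generating the product $\sigma$-field. So $J$ agrees, outside a set of arbitrarily small $P_0+P_1$ measure, with a function $J'$ that is constant on each cell of a finite partition into boxes.

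Devote one round to each box. Active sensor $k$ reports whether $y_k\in B_k$. If all answers are positive, the FC writes the value of $J'$ on that box into its register. Otherwise it leaves the register unchanged. In one last round, the reserved sensors return $J'$ and the active sensors send the index of $f(y_k)$.

The laws of the last vector can thus be made arbitrarily close to those of $v$. Lower semicontinuity of the KL distance gives $G_\infty\ge\mathcal K[v]$. ∎

### B. Converse

Write $S=\sum_{k=1}^K\ell(y_k)$ and $\xi=(S-KD)/\sqrt K$. An *$s$-level summary* is a vector $W=(w_1(y_1),\dots,w_K(y_K))$ in which each $w_k$ takes at most $s$ values. The next lemma says that such a summary cannot rule out a moderate shortfall in $S$.

**Lemma IV.2.** *Fix $s$ and $0<b<\sqrt{V_s}$. There are $\eta,C,t_0>0$ such that*
$$P_0\big(A\cap\{\xi<-b\sqrt t-1\}\big)\ge\Big(P_0(A)-\frac Ct\Big)e^{-(1/2-\eta)t}$$
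*whenever $t_0\le t\le\log K$ and the event $A$ is determined by an $s$-level summary.*

*Proof:* See Appendix A. ∎

*Proof of the lower bound in (2):* Fix a scheme with any number of rounds. Let $u$ be its last broadcast, $\vec v$ its last vector, and $\Delta=KD-\mathcal K[\vec v]$. We may assume $\Delta\le\sqrt{V_rKL}$, since otherwise there is nothing to prove.

*Step 1: Margins.* For $0\le i\le q-1$, let
$$W^i=\big(\delta_{m1}(y_1,i),\dots,\delta_{mK}(y_K,i)\big)$$
be the reply that broadcast $i$ would receive. Each $W^i$ is an $r$-level summary, and $\vec v=W^u$. Let $g$ be the log-likelihood ratio of $\vec v$, set to $0$ at values of probability zero. Define the *margins* $M_i$ and the variable $Z$ by
$$M_i=\frac{KD-g(W^i)}{\sqrt K},\qquad Z=\xi+M_u=\frac{S-g(\vec v)}{\sqrt K}.$$
Since $E_0e^{-\sqrt KZ}=E_1e^{g(\vec v)}=1$, we have
$$P_0(Z\le-1)\le e^{-\sqrt K},\qquad E_0Z^-\le1. \tag{3}$$
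Also $E_0M_u=\Delta/\sqrt K$ and $M_u^-\le Z^-+|\xi|$. Hence
$$E_0M_u^+\le\Delta/\sqrt K+C\le C\sqrt L. \tag{4}$$

Let $n(a)$ be the number of indices $i$ with $M_i<a$. Put $s_0=r^q$. By Lemma II.1, we can fix
$$0<c_0<\min\{\sqrt{V_{s_0}},\,(D-d_{s_0})/3\}.$$
We will show that, for $0\le j\le q-2$,
$$P_0\big(n(c_0\sqrt{L_j})\ge q-j\big)\le C/L_j. \tag{5}$$

*Step 2: The case $j=0$.* The tuple $W=(W^0,\dots,W^{q-1})$ is an $s_0$-level summary. Let $\Lambda$ be its log-likelihood ratio. Then $E_0\Lambda\le Kd_{s_0}$, and $\operatorname{Var}_0\Lambda\le CK$ by Lemma II.1.

The variable $T=\min_ig(W^i)$ is a function of $W$ and is at most $g(\vec v)$. Thus $E_0e^{T-\Lambda}=E_1e^T\le1$.

If $n(c_0\sqrt K)=q$, then $T>KD-c_0K>Kd_{s_0}+2c_0K$. This forces either $\Lambda>Kd_{s_0}+c_0K$ or $T-\Lambda>c_0K$. By the Chebyshev and Markov inequalities, these events have total probability at most $C/K+e^{-c_0K}$. So (5) holds for $j=0$.

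*Step 3: From one scale to the next.* Let $1\le j\le q-1$, and assume (5) for $j-1$. Fix $s$ and $0<b'<\sqrt{V_s}$. We claim that any event $A$ determined by an $s$-level summary satisfies
$$A\subseteq\{n(b'\sqrt{L_j})\ge q-j\}\quad\Longrightarrow\quad P_0(A)\le C/L_j. \tag{6}$$

Put $a=b'\sqrt{L_j}$ and $a'=c_0\sqrt{L_{j-1}}$, so that $a<a'$ for large $K$. Suppose that $A$ occurs, $\xi<-a-1$ and $Z>-1$. Then $M_u=Z-\xi>a$. So $u$ is not one of the indices with margin below $a$, of which there are at least $q-j$. It follows that either $M_u\ge a'$ or $n(a')\ge q-j+1$. By (3), (4) and (5),
$$P_0\big(A\cap\{\xi<-a-1\}\big)\le e^{-\sqrt K}+\frac{C\sqrt L}{\sqrt{L_{j-1}}}+\frac C{L_{j-1}}\le C\sqrt{L_j}\,e^{-L_j/2}.$$
The last step uses $L\le L_j$ and $L_{j-1}=e^{L_j}\le K$. Comparing with Lemma IV.2 at $t=L_j$, we obtain
$$P_0(A)\le C/L_j+C\sqrt{L_j}\,e^{-\eta L_j}\le C/L_j,$$
which proves (6).

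Taking $s=s_0$, $b'=c_0$ and $A=\{n(c_0\sqrt{L_j})\ge q-j\}$ now proves (5) by induction.

*Step 4: The sharp constant.* Apply (6) with $j=q-1$, $s=r$, $b'=b$ and $A=\{M_i<b\sqrt L\}$. This event is determined by $W^i$ alone, and it implies $n(b\sqrt L)\ge1$. So its probability is at most $C/L$. A union bound over $i$ gives
$$E_0M_u^+\ge b\sqrt L\,(1-qC/L)\ge b\sqrt L-C.$$
By (4), $\Delta\ge b\sqrt{KL}-C\sqrt K$. ∎

**Remarks.**

2) The converse treats $u$ as an arbitrary function of all the observations. It therefore holds even if the last broadcast is chosen by a party that sees all the raw data.

3) Several devices in the constructions have precedents. Overwriting a register box by box is the rectangle overlay idea of [9]. Sending only the outcome of a typicality test is familiar from [10]. Safety margins of order $\sqrt{K\log K}$ occur in multistage testing [11].

### C. Example: Constant Signal in White Gaussian Noise

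As in [1], let $y_k\sim N(i,\sigma^2)$ under $H_i$. Under $H_0$, $\ell$ is normal with mean $1/(2\sigma^2)$ and variance $1/\sigma^2$. Theorem III.1 applies, so five steps strictly outperform one-way fusion for every $K\ge2$ and every $\sigma$.

The best two-level quantizer of a standard normal variable has mean-square error $1-2/\pi$ [12]. For one-bit messages, Theorem IV.1 therefore gives
$$G_\infty=\frac K{2\sigma^2}-\frac{1+o(1)}{\sigma}\sqrt{\Big(1-\frac2\pi\Big)K\log K}.$$
If the FC broadcasts two bits instead of one, $\log K$ is replaced by $\log\log\log K$.

## V. The Process with Limited Interaction

The scheme of Section IV-A may need a very large number of rounds. We now show that logarithmically many give the same order of loss.

**Theorem V.1.** *Fix $q,r\ge2$. In addition to Assumption A, suppose that $E_ie^{a|\ell|}<\infty$ for $i=0,1$ and some $a>0$. Then, for all large $K$ and all $m\ge1$,*
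$$c\big(Kr^{-2m}+\sqrt{KL}\big)\le\Delta_m\le C\big(m^2Kr^{-2m}+\sqrt{KL}\big). \tag{7}$$
*If $\ell$ is bounded, the factor $m^2$ can be omitted.*

*Proof:* The upper bound is proved in Appendix B. For the lower bound, Theorem IV.1 and Lemma II.1 reduce the task to showing $G_m\le Kd_{r^m}$. This is a multi-round form of the principle in [3] that feedback does not help an FC with full memory.

Let $\tau=(\vec v_1,\dots,\vec v_m)$ be the transcript, which also determines the broadcasts. The observations producing $\tau$ form a box $\prod_kB_k(\tau)$, where $B_k(\tau)$ is the set of $y_k$ consistent with the replies of sensor $k$. Thus
$$\mathcal K[\vec v_m]\le\mathcal K[\tau]=\sum_{k=1}^KE_0\log\frac{P_0(B_k(\tau))}{P_1(B_k(\tau))}.$$
Fix all observations except $y_k$. The transcript is then determined by the $m$ replies of sensor $k$. The sets $B_k(\tau)$ that occur partition its observation space into at most $r^m$ cells. So the conditional expectation of the $k$th term is at most $d_{r^m}$. ∎

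**Corollary V.1.** *Under the assumptions of Theorem V.1, let $K\to\infty$ and $m=m(K)$.*

*(a) $G_m/(KD)\to1$ if and only if $m\to\infty$.*

*(b) $\Delta_m=O(\Delta_\infty)$ holds for $m=\lceil\frac14\log_rK+\log_r\log K\rceil$, and it requires $m\ge\frac14\log_r(K/L)-O(1)$.*

*Proof:* Both parts follow by substitution in (2) and (7). ∎

## VI. Conclusion

We have studied memoryless interactive fusion with identically distributed sensors, under regularity conditions on the log-likelihood ratio. The absence of a gain found in [1] for one peripheral sensor does not extend to two or more. In a large network, interaction recovers the centralized KL distance to first order. The loss that no number of rounds can remove is asymptotic to $\sqrt{V_rK\log^{(q-1)}K}$.

Two points remain open. Our logarithmic-round scheme attains the optimal loss only up to a constant factor, and we do not know how many rounds the sharp constant requires. We also do not know whether the factor $m^2$ in (7) can be removed for unbounded $\ell$.

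## Appendix A: Proof of Lemma IV.2

Let $W$ be the summary that determines $A$. Under $H_0$, the variables $\ell(y_k)$ are conditionally independent given $W$. Let $\mu_k$, $\sigma_k^2$ and $\kappa_k$ be their conditional means, variances and third absolute central moments.

The $k$th triple depends only on $w_k(y_k)$, so the triples are independent. Their second moments are bounded by a constant because $E_0\ell^6<\infty$. Moreover, $E_0\mu_k=D$ and $E_0\sigma_k^2\ge V_s$.

Choose $b<b_1<b_2<b_3<\sqrt{V_s}$. By Chebyshev's inequality, the conditions
$$\sum_k(\mu_k-D)\le(b_1-b)\sqrt{Kt},\qquad\sum_k\sigma_k^2\ge b_3^2K,\qquad\sum_k\kappa_k\le CK$$
all hold outside a set of values of $W$ of probability at most $C/t+C/K\le C'/t$.

Fix a value of $W$ for which they hold. For large $t$, the inequality
$$\sum_k\big(\ell(y_k)-\mu_k\big)\le-b_2\sqrt{Kt}$$
implies $\xi\le-b\sqrt t-(b_2-b_1)\sqrt t<-b\sqrt t-1$. Put $\theta=(b_2/b_3)^2<1$. By Berry–Esseen and $t\le\log K$, the displayed inequality has conditional probability at least
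$$\Phi(-\sqrt{\theta t})-CK^{-1/2}\ge ct^{-1/2}e^{-\theta t/2}-Ce^{-t/2}.$$
With $\eta=(1-\theta)/4$ and $t_0$ large enough, this is at least $e^{-(1/2-\eta)t}$. Summing over these values of $W$ within $A$ proves the lemma. ∎

## Appendix B: Proof of the Upper Bound in Theorem V.1

Since $\Delta_m$ is nonincreasing, it suffices to treat $m\le\lceil\log_rK\rceil$. The active sensors will send one digit of a rounded log-likelihood ratio in each round. The FC will retain only the worst shortfall among the digit sums.

### A. Rounding

If $\ell$ is bounded, let $A\ge1$ be a constant bound on $|\ell|$. Otherwise let $A=C_1m$, with $C_1\ge1$ so large that
$$P_1(|\ell|>A)+E_0[|\ell|;|\ell|>A]\le Cr^{-2m}.$$
The exponential moment condition makes this possible. Put $h=Ar^{2-m}$, and note that $h\le C$.

Let $\nu(y)$ be $\ell(y)/h$ rounded toward zero if $|\ell(y)|\le A$, and $0$ otherwise. Put $f=h\nu$. Then $\varphi(\ell-f)\le Ch^2$ on $\{|\ell|\le A\}$, and $\varphi(\ell-f)\le e^{-\ell}+|\ell|$ elsewhere. Hence $E_0\varphi(\ell-f)\le CA^2r^{-2m}$.

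Define the constant $F=K'(E_0f-\log E_1e^f)$. Jensen's inequality and $\log z\le z-1$ give
$$K'D\ge F\ge K'\big(D-E_0\varphi(\ell-f)\big)\ge K'D-CKA^2r^{-2m}. \tag{8}$$

### B. Digits

We expand in base $-r$, so that small numbers of either sign have vanishing leading digits. The numbers $\sum_{l<i}e_l(-r)^l$ with $e_l\in\{0,\dots,r-1\}$ are distinct modulo $r^i$, and their range has length $r^i-1$. They are therefore consecutive integers, and they include every integer of absolute value at most $r^{i-2}$.

Since $|\nu|\le r^{m-2}$, we can write
$$f=\sum_{i=0}^{m-1}f_i,\qquad f_i(y)=h\,e_i(y)(-r)^i,$$
where $e_i\ne0$ implies $|\nu|>r^{i-2}$.

Let $\omega_i=hr^{i+1}$ and $\theta_i=\min(\omega_i,1/\omega_i)$. The function $f_i$ has constant sign, satisfies $|f_i|\le\omega_i$, and vanishes unless $|\ell|>\omega_ir^{-3}$. Using $E_0\ell^4<\infty$ and summing two geometric series, we get
$$E_0f_i^2\le C\theta_i^2,\qquad\sum_i\sqrt{\theta_i}\le\frac2{1-r^{-1/2}}<7 .$$

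Put $R_i=\sum_{k\le K'}(f_i(y_k)-E_0f_i)$. Bernstein's inequality gives, for $z>0$,
$$P_0(R_i<-z)\le\exp\Big(-c\min\Big\{\frac{z^2}{K\theta_i^2},\frac z{\omega_i}\Big\}\Big).$$
Take $z=\beta_0\sqrt{\theta_iKt}$ with $1\le t\le\log K$. The first entry of the minimum is at least $\beta_0^2t/\sqrt{\theta_i}$. The second equals
$$\frac{\beta_0t}{\sqrt{\theta_i}}\,\min(1,\omega_i^{-2})\sqrt{K/t}.$$
This is at least $\beta_0t/\sqrt{\theta_i}$ for large $K$, because $\omega_i\le Ar^2\le C\log K$. So, for a large enough constant $\beta_0$,
$$P_0\big(R_i<-\beta_0\sqrt{\theta_iKt}\big)\le e^{-t/\sqrt{\theta_i}}\le e^{-t/2}e^{-1/(2\sqrt{\theta_i})}\le\sqrt{\theta_i}\,e^{-t/2}. \tag{9}$$

### C. The Scheme

In round $i+1$, active sensor $k$ sends $e_i(y_k)$. From these digits the FC computes $J_i$, the largest $j\in\{1,\dots,q-1\}$ with $R_i\ge-\beta_0\sqrt{\theta_iKL_j}$, or $0$ if there is none. The register starts at $q-1$ and holds the running minimum of the $J_i$. The last vector contains the register and the last digits, so it determines $J=\min_iJ_i$.

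We check the conditions of Lemma IV.1 with $\beta=7\beta_0$. On $\{J\ge1\}$,
$$F-\beta\sqrt{KL_J}\le F+\sum_iR_i=\sum_{k\le K'}f(y_k)-K'\log E_1e^f .$$
The exponential of the right side has mean one under $H_1$, which gives (i). By (9),
$$P_0(J<j)\le7e^{-L_j/2}=7L_{j-1}^{-1/2},$$
which is (ii). Condition (iii) holds because $F$ is a constant not exceeding $KD$. Lemma IV.1 and (8) now yield
$$\Delta_m\le CA^2Kr^{-2m}+C\sqrt{KL}.\qquad∎$$
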